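\documentclass[times,final,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{frontmatter}

\title{Long-time stable adjoint DSMC for the spatially homogeneous Boltzmann equation with variable hard spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradients for Boltzmann-constrained optimization can be computed by a backward sweep through a direct simulation Monte Carlo (DSMC) run. For Maxwell molecules this sweep is non-expansive. We study its long-time behavior for the spatially homogeneous equation with kernel $|v-v_*|^\beta$, $0<\beta\le1$, which includes hard spheres. We first prove an obstruction. If each particle carries a weight and a displacement that are updated consistently pair by pair, then, except for degenerate perturbations, either the update has infinite variance or the variance of the weights grows exponentially. We then construct an adjoint method that avoids the obstruction and leaves the forward simulation unchanged. At each collision it performs a one-dimensional regression of order $k$ on $n$ of the $N$ particles. For smooth, positive, rapidly decaying initial data and a smooth objective of polynomial growth, its mean error is $O(N^{-1/2}+n^{-k})$ for $n_0\le n\le N^{1/3}$. The constant is independent of the final time $T\le N^A$, for any fixed $A$, and the bound holds outside an event of probability $O(N^{-A})$.
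\end{abstract}

\end{frontmatter}

\section{Introduction}

Gas flows in microchannels, vacuum devices and the upper atmosphere are described by the Boltzmann equation and are most often computed by the direct simulation Monte Carlo (DSMC) method~\cite{Bird}. To design such a device, or to fit a model to data, one also needs the derivative of an output with respect to many parameters. An adjoint method supplies all of these derivatives from one backward computation. To be useful, it must remain accurate for realistic collision kernels and over many mean free times.

Caflisch, Silantyev and Yang~\cite{CSY} introduced adjoint DSMC for Maxwell molecules. Their discretize-then-optimize (DTO) method differentiates each collision and attaches an adjoint vector to each particle. Their optimize-then-discretize (OTD) method attaches a scalar and requires interpolation in the three-dimensional velocity space. They proposed the variable hard sphere (VHS) kernel as a next step. Score-function terms for general kernels were added in~\cite{YSC}, and transport and boundaries were treated in~\cite{CCY}; see~\cite{CY} for a survey. These methods have been validated numerically. Convergence results for particle sensitivities are available for the coagulation equation~\cite{BMK} and the Fokker--Planck equation~\cite{HLY}, but we know of no long-time error estimate for an adjoint particle method with a velocity-dependent collision rate.

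The difficulty is familiar from variance-reduced DSMC. When the particles carry weights, the weights become unstable after a few collisions unless they are merged or smoothed in velocity space~\cite{CK,AH}. Near a Maxwellian one can use the explicit kernel of the linearized operator instead~\cite{HH}. An adjoint computation, however, is linearized about a non-equilibrium solution that is known only through samples.

This paper contains two results for the spatially homogeneous equation with the VHS kernel $|v-v_*|^\beta$, $0<\beta\le 1$. Theorem~\ref{thm:unstable} shows that the instability cannot be removed within the pairwise format of~\cite{CSY}. Any rule with one scalar and one vector per particle that is consistent pair by pair and has finite variance must use the scalars. Except for degenerate perturbations, their variance then grows at least like $e^{s/4}$ after $s$ collisions per particle.

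Theorem~\ref{thm:main}, the main result, shows how to escape this. In a collision a particle receives only one velocity component from its partner. The partner's weight can therefore be replaced by a regression on that single component, computed from $n$ randomly chosen particles. For smooth, positive, rapidly decaying data, the resulting gradient has mean error $O(N^{-1/2}+n^{-k})$, where $k$ is the order of the regression. The constant does not depend on the final time $T\le N^A$, and the exceptional event has probability $O(N^{-A})$. Stability holds as soon as $n$ exceeds a constant. The collision kernel is not truncated, the data need not be close to equilibrium, and no three-dimensional velocity grid is used.

Several ingredients come from earlier work. Replacing a conditional expectation by a regression goes back to~\cite{LS} and is used in~\cite{CSY} for one term of the adjoint equation. That a bounded number of extra draws can stabilize a particle method is known in particle smoothing~\cite{OW}. The one-dimensional structure of the gain term underlies Carleman's representation~\cite{Carleman}. Our auxiliary estimates for the Boltzmann equation and the forward particle system follow~\cite{Arkeryd,GMM,MM,Heydecker}. The new parts are the obstruction, the algorithm, and the dissipation inequality for its weights (Lemmas~\ref{lem:regression} and~\ref{lem:dissipation}).

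Section~\ref{sec:background} recalls the Boltzmann equation, the optimization problem and the DSMC method. Section~\ref{sec:continuous} establishes decay and regularity for the continuous adjoint equation. The obstruction is proved in Section~\ref{sec:pair}. The new method is derived in Section~\ref{sec:method} and analyzed in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes. Two appendices contain the proofs of the auxiliary estimates.

\section{Boltzmann equation and the DSMC method}\label{sec:background}

This section fixes the notation and states the known results that we use. Throughout, $C$, $c$ and $\lambda$ are positive constants that may change from line to line. They never depend on time, on $N$, or on the regression parameters $n$ and $\eps$.

\subsection{Boltzmann equation}

Let $0<\beta\le1$, and let $d\sigma$ and $d\omega$ denote the uniform probability measure on the unit sphere. For $v,v_*\in\bbR^3$ and $u=v-v_*$, define
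\[
\Pi\phi(v,v_*)=\int\phi\Big(\frac{v+v_*}2+\frac{|u|}2\sigma\Big)d\sigma,\qquad
\kappa_\phi(v,v_*)=|u|^\beta\big(2\Pi\phi-\phi(v)-\phi(v_*)\big).
\]
The spatially homogeneous Boltzmann equation for the VHS kernel is
\begin{equation}\label{eq:boltzmann}
\partial_tf=Q(f,f),\qquad \br{Q(g,h),\phi}=\frac12\iint\kappa_\phi(v,v_*)\,g(dv)\,h(dv_*).
\end{equation}
The case $\beta=1$ is the hard sphere gas.

A collision can also be described as an exchange of the velocity components along a direction $\omega$:
\begin{equation}\label{eq:omega}
v'=v-(u\cdot\omega)\omega,\qquad v_*'=v_*+(u\cdot\omega)\omega,\qquad b(u,\omega)=2|u|^{\beta-1}|u\cdot\omega|.
\end{equation}
With $b(0,\omega)=0$, the kernel $b$ is continuous, satisfies $b\le2|u\cdot\omega|^\beta$, and gives
\begin{equation}\label{eq:isotropy}
\int b\,\phi(v')\,d\omega=\int b\,\phi(v_*')\,d\omega=|u|^\beta\,\Pi\phi .
\end{equation}

We write $\br v=(1+|v|^2)^{1/2}$. For measures $g$ and functions $\phi$ we use the norms
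\[
\|g\|_q=\int\br v^q\,|g|(dv),\qquad \|\phi\|_{j,q}=\max_{|a|\le j}\,\sup_v\,\br v^{-q}|\partial^a\phi(v)|,
\]
with weak derivatives and essential suprema when $a\neq0$. Then $\|Q(g,h)\|_q\le C\|g\|_{q+\beta}\|h\|_{q+\beta}$. A \emph{collision invariant} is a linear combination of $1$, the components of $v$, and $|v|^2$. A measure is \emph{neutral} if it annihilates all collision invariants. Every $Q(g,h)$ is neutral.

Under $d\sigma$, the quantity $\br{v'}^2$ is uniformly distributed on a centered subinterval of $[0,\br v^2+\br{v_*}^2]$. By convexity, $\Pi\br\cdot^q\le\frac2{q+2}(\br v^2+\br{v_*}^2)^{q/2}$ for $q>2$. This gives the Povzner inequalities
\begin{align}
|u|^\beta\,\Pi\br\cdot^q&\le\frac3{q+2}\br v^{q+\beta}+C_q\br{v_*}^{q+\beta},\label{eq:povzner}\\
\br{Q(g,g),\br\cdot^q}&\le C-\|g\|_q.\label{eq:moments}
\end{align}
In~\eqref{eq:moments}, $g$ is a probability measure and $C$ depends only on $q$ and a bound for $\|g\|_2$. In particular, moments that are finite initially stay bounded for all time.

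We use two published results.
\begin{itemize}
\item[(F1)] \cite[Theorems 1.2 and 1.5]{LM}. Every probability measure $g$ with finite energy and positive temperature is the initial value of a unique conservative solution $S_tg$ of~\eqref{eq:boltzmann}. If $M_g$ is the Maxwellian with the same mean velocity and temperature, then $\|S_tg-M_g\|_2\le Ce^{-\lambda t}$. The constants are uniform when the mean velocity and temperature range over a compact subset of $\bbR^3\times(0,\infty)$.
\item[(F2)] \cite{Grad}; see also \cite[Section 1.5]{LM}. If $M$ is a Maxwellian, then neutral solutions of $\partial_th=2Q(M,h)$ decay exponentially in $L^2(M^{-1}dv)$.
\end{itemize}

\subsection{The optimization problem}

As in~\cite{CSY}, the initial density $f_0(v;\alpha)$ depends on a parameter, $f_t=S_tf_0$, and the objective is
\[
J(\alpha)=\int r(v)f_T(v)\,dv.
\]
We treat one component of $\alpha$ at a time, since the backward computation is the same for all components. We fix an integer $k\ge1$ and make the following assumption.
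\begin{itemize}
\item[(H)] At the parameter value under consideration, $f_0$ is a strictly positive probability density in the Schwartz class, and $\alpha\mapsto f_0$ is differentiable in every norm $\|\cdot\|_q$. The score $w_0=\partial_\alpha f_0/f_0$ satisfies $\int w_0^2\br v^qf_0\,dv<\infty$ for every $q$. The objective satisfies $\|r\|_{k+1,q_0}<\infty$ for some $q_0\ge10$.
\end{itemize}
The anisotropic Gaussians and velocity moments of~\cite{CSY} satisfy (H) for every $k$. We write $M=M_{f_0}$.

\subsection{The DSMC method}

We use DSMC in continuous time, so that there is no time-step error. The velocities $v_1,\dots,v_N$ are initially independent with density $f_0$. Each unordered pair $\{i,j\}$ undergoes the collision~\eqref{eq:omega} at rate $N^{-1}b(v_i-v_j,\omega)\,d\omega$. The empirical measure is
\[
\mu_t=\frac1N\sum_{i=1}^N\delta_{v_i(t)},
\]
and its mean increment per unit time is exactly $Q(\mu_t,\mu_t)$.

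The same sequence of collisions can be generated by rejection sampling. Choose a constant $\Sigma$ that exceeds every value of $|v_i-v_j|^\beta$ allowed by the total energy. In each \emph{virtual collision}, select a pair uniformly and let it collide with probability $p_{ij}=|v_i-v_j|^\beta/\Sigma$.

\section{The continuous adjoint equation}\label{sec:continuous}

Before discussing particles, we show that the continuous problem is well conditioned over long times. The linearized operator is $L[g]h=2Q(g,h)$, and its adjoint is
\[
L^*[g]\phi(v)=\int\kappa_\phi(v,v_*)\,g(dv_*)=K[g]\phi(v)-\nu_g(v)\phi(v),
\]
where
\[
K[g]\phi(v)=\int|u|^\beta\big(2\Pi\phi-\phi(v_*)\big)g(dv_*),\qquad \nu_g(v)=\int|u|^\beta g(dv_*).
\]
For a probability measure $g$ we have $\nu_g(v)\ge\br v^\beta-\|g\|_1$.

\subsection{Smoothing and stability of the linearized operator}

\begin{lemma}\label{lem:smoothing}
If $g$ ranges over a bounded subset of the Schwartz class, then $\|K[g]\phi\|_{j+1,q+1}\le C\|\phi\|_{j,q}$ for all $j,q\ge0$.
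\end{lemma}

\begin{proof}
Translation invariance gives $\partial K[g]\phi=K[\partial g]\phi+K[g]\partial\phi$, so it suffices to take $j=0$. Only the gradient of the term containing $\Pi\phi$ needs an argument. In~\eqref{eq:isotropy} put $x=v'$, $z=x-v$ and $v_*=x+y$, so that $y\perp z$ and $dv_*\,d\omega=dy\,dx/(2\pi|z|^2)$. This gives Carleman's representation
\[
\int|u|^\beta\,\Pi\phi\;g(v_*)\,dv_*=\int H(x-v,x)\phi(x)\,dx,\qquad
H(z,x)=\frac1{\pi|z|}\int_{y\perp z}(|z|^2+|y|^2)^{\frac{\beta-1}2}g(x+y)\,dy.
\]
Differentiating in the length and the direction of $z$, we find
\[
|\nabla_zH|\le\frac C{|z|^2}\int_{y\perp z}(|z|^2+|y|^2)^{\frac{\beta-1}2}\big(|g|+|y||\nabla g|\big)(x+y)\,dy .
\]
After undoing the change of variables, the gradient in $v$ is bounded by
\[
C\iint|u|^{\beta-1}\big(|g|+|u||\nabla g|\big)(v_*)\,|\phi(v')|\,dv_*\,d\omega\le C\|\phi\|_{0,q}\br v^{q+1}.\qedhere
\]
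\end{proof}

Given a path $g_t$ of probability measures, let $U(s,t)$ be the propagator of $\partial_th=L[g_t]h$ from time $s$ to time $t\geq s$. Let $P_Mh$ be the unique measure $\psi M$, with $\psi$ a collision invariant, for which $h-P_Mh$ is neutral. Since $L[M]P_Mh=0$,
\begin{equation}\label{eq:split}
U(s,t)h-P_Mh=U(s,t)(h-P_Mh)+\int_s^tU(s',t)\,L[g_{s'}-M]P_Mh\,ds'.
\end{equation}
The next lemma is proved in~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
For every $q\ge10$ there is $\delta_0>0$ with the following property. Suppose that $g_t$ is continuous in $\|\cdot\|_{q+1}$ and that $\|g_t-M\|_{q+1}\le ae^{-t/a}+\delta_0$ for some $a>0$. Then
\[
\|U(s,t)h\|_q\le C\|h\|_q\quad\text{for all }h,\qquad \|U(s,t)h\|_q\le Ce^{-\lambda(t-s)}\|h\|_q\quad\text{for neutral }h .
\]
The constants depend on the path only through $a$.
\end{lemma}

By (F1), the moment bounds and interpolation, $\|f_t-M\|_q$ decays exponentially for every $q$. Thus Lemma~\ref{lem:linear} applies to $g_t=f_t$ for every $q\geq 10$.

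\subsection{Decay and regularity of the adjoint variable}

With $g_t=f_t$, put $\gamma_t(v)=\br{U(t,T)\delta_v,r}$. Then
\begin{equation}\label{eq:adjoint}
-\partial_t\gamma_t=L^*[f_t]\gamma_t,\qquad\gamma_T=r,\qquad \partial_\alpha J=\int\gamma_0\,w_0f_0\,dv .
\end{equation}
Up to the sign of $\gamma$, this is the adjoint system of~\cite{CSY}. The formula for $\partial_\alpha J$ is justified by the expansion~\eqref{eq:taylor} in~\ref{app:forward}.

\begin{lemma}\label{lem:adjoint}
Assume (H), and put $q_1=q_0+k+1$.
\begin{enumerate}
\item[(i)] The family $(f_t)_{t\ge0}$ is bounded in the Schwartz class, and $\inf_{t\ge0}\inf_{|v|\le R}f_t(v)>0$ for every $R$.
\item[(ii)] The collision invariant $\psi(v)=\br{P_M\delta_v,r}$ satisfies
\[
\|\gamma_t-\psi\|_{k+1,q_1}\le Ce^{-\lambda(T-t)}\|r\|_{k+1,q_0},\qquad 0\le t\le T.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bounds are known~\cite{MV} and also follow from Lemma~\ref{lem:linear}. Indeed, $\partial^af$ solves the linearized equation with a neutral source, which is a sum of terms $Q(\partial^{a'}f,\partial^{a''}f)$ with $|a'|,|a''|<|a|$. Induction on $|a|$, carried out on difference quotients, bounds every $\|\partial^af_t\|_q$ uniformly in $t$. Sobolev embedding gives the Schwartz bounds. By interpolation $f_t\to M$ uniformly, and $f_t\ge e^{-Ct\br v}f_0$. These two facts give the lower bound.

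(ii) Normalize $\|r\|_{k+1,q_0}=1$ and put $\tilde\gamma=\gamma-\psi$. Identity~\eqref{eq:split} with $h=\delta_v$ gives $\|\tilde\gamma_t\|_{0,q_0}\le Ce^{-\lambda(T-t)}$. The function $\tilde\gamma$ also solves the adjoint equation, so
\[
\tilde\gamma_t=E_{t,T}\,(r-\psi)+\int_t^TE_{t,s}\,K[f_s]\tilde\gamma_s\,ds,\qquad E_{t,s}=\exp\Big(-\int_t^s\nu_{f_{s'}}ds'\Big).
\]
By (i), $\nu_{f_t}$ is bounded below and its derivatives of positive order are bounded. Hence $\|E_{t,s}\|_{k+1,0}\le Ce^{-c(s-t)}$. Taking $\lambda<c$ and using Lemma~\ref{lem:smoothing}, we obtain $\|\tilde\gamma_t\|_{j,q_0+j}\le Ce^{-\lambda(T-t)}$ by induction on $j\le k+1$.
\end{proof}

\section{Instability of pairwise adjoint rules}\label{sec:pair}

Lemma~\ref{lem:adjoint} shows that any exponential growth in a particle adjoint is an artifact of the method. In this section we prove that such growth is unavoidable for a natural class of methods.

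\subsection{Pairwise rules}

A backward sweep is a product of linear maps, and it is convenient to study the transposed maps, which run forward in time. If the sweep attaches a scalar and a vector to each particle, then its transpose propagates a weight $W_i\in\bbR$ and a displacement $\xi_i\in\bbR^3$. These represent the perturbation of $f$ through the functional
\[
\Lambda(\phi)=\sum_{i=1}^N\big(W_i\,\phi(v_i)+\xi_i\cdot\nabla\phi(v_i)\big),
\]
and the computed derivative is $\Lambda(r)/N$ at the final time.

A \emph{pairwise rule} replaces $(W_i,\xi_i,W_j,\xi_j)$ by new random values at each virtual collision of $\{i,j\}$, whether accepted or rejected, and leaves the other particles alone. We write $\Delta$ for the increment in one virtual collision, and $\E_{ij}$ for the expectation given the past and the selected pair. The rule has \emph{finite variance} if the new values have finite second moments under $\E_{ij}$. It is \emph{consistent} if, for all smooth $\phi$,
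\begin{equation}\label{eq:consistent}
\E_{ij}\,\Delta\Lambda(\phi)=\Sigma^{-1}\big(W_i+W_j+\xi_i\cdot\nabla_{v_i}+\xi_j\cdot\nabla_{v_j}\big)\kappa_\phi(v_i,v_j).
\end{equation}
Summed over all pairs, the right-hand side is $N\Sigma^{-1}\Lambda(L^*[\mu]\phi)$. Thus~\eqref{eq:consistent} asks each pair to reproduce its own contribution to the linearized equation.

For Maxwell molecules ($\beta=0$), the transpose of the DTO method of~\cite{CSY} is such a rule. It has $W\equiv0$, and the new displacements are
\[
\frac{\xi_i+\xi_j}2\pm\frac{(\xi_i-\xi_j)\cdot(v_i-v_j)}{2|v_i-v_j|}\,\sigma .
\]
The sum $\sum|\xi_i|^2$ never increases under this rule.

\subsection{The variance of the weights must grow}

Let $\bar p_m$ be the probability, given the past, that the $m$-th virtual collision is accepted. Then $s_m=\frac2N(\bar p_1+\dots+\bar p_m)$ measures time in collisions per particle. Let $m(s)$ be the first $m\ge1$ with $s_m\ge s$. Define
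\[
V=\sum_iW_i^2-\frac1N\Big(\sum_iW_i\Big)^2,\qquad d_{ij}=\beta\,\frac{(\xi_i-\xi_j)\cdot(v_i-v_j)}{|v_i-v_j|^2},
\]
and let $V_m$ be the value of $V$ after $m$ virtual collisions.

\begin{theorem}\label{thm:unstable}
Let $0<\beta\le1$ and $N\ge3$, and fix an initial state with distinct velocities. Every consistent pairwise rule with finite variance satisfies
\begin{equation}\label{eq:production}
\E_{ij}\,\Delta V\ge p_{ij}\Big[\frac12(W_i-W_j)^2+\frac16(W_i+W_j+2d_{ij})^2\Big]
\end{equation}
and
\[
\E V_{m(s)}\ge e^{(s-1)/4}\,\E V_1\qquad\text{for all }s\ge0 .
\]
Moreover $\E V_1>0$, unless the initial weights have a common value $W$ and $d_{ij}=-W$ for all pairs.
\end{theorem}

\begin{proof}
The velocities remain distinct almost surely. Fix a pair, and write $u=v_i-v_j$, $p=p_{ij}$, $d=d_{ij}$, $S=W_i+W_j$ and $X=\Delta W_i+\Delta W_j$.

\emph{Step 1: consistency determines the mean change of the weights.}
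Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\delta>0$ put
\[
\phi_\delta(x)=\chi\big(\log|x-v_i|/\log\delta\big).
\]
This function equals $1$ for $|x-v_i|\le\delta^2$ and $0$ for $|x-v_i|\ge\delta$. The collision sphere passes through $v_i$, and the fraction of its area within distance $\rho$ of $v_i$ is $\rho^2/|u|^2$. Therefore, as $\delta\to0$,
\[
\Pi\big(\phi_\delta^2+|\nabla\phi_\delta|^2\big)\le\frac C{|u|^2}\Big(\delta^2+\frac1{\log^2\delta}\int_{\delta^2}^\delta\frac{d\rho}\rho\Big)\longrightarrow0 .
\]
Insert $\phi_\delta$ in~\eqref{eq:consistent}. By the Cauchy--Schwarz inequality and finite variance, the terms at the outgoing velocities of an accepted collision tend to zero. The left-hand side thus tends to $-pW_i+\E_{ij}[\Delta W_i;\text{rejected}]$. On the right, $\Pi\phi_\delta$ and its first derivatives tend to zero, and the limit is $-p(S+d)$. Repeating the argument at $v_j$, we obtain
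\[
\E_{ij}[\Delta W_i;\text{rejected}]=-p(W_j+d),\qquad \E_{ij}[\Delta W_j;\text{rejected}]=-p(W_i+d).
\]
The choice $\phi=1$ gives $\E_{ij}X=0$, and hence $\E_{ij}[X;\text{accepted}]=p(S+2d)$.

\emph{Step 2: production of variance.}
In an accepted collision, $\Delta(W_i^2+W_j^2)\ge\frac12(S+X)^2-W_i^2-W_j^2$. In a rejected one, $\Delta(W_i^2+W_j^2)\ge2W_i\Delta W_i+2W_j\Delta W_j+\frac12X^2$. By Step 1,
\begin{align*}
\E_{ij}\,\Delta(W_i^2+W_j^2)&\ge p\Big[\frac12S^2+S(S+2d)-W_i^2-W_j^2-4W_iW_j-2Sd\Big]+\frac12\E_{ij}X^2\\
&=\frac p2(W_i-W_j)^2+\frac12\E_{ij}X^2 .
\end{align*}
Since $\E_{ij}X=0$, the mean increment of $(\sum W_l)^2$ is $\E_{ij}X^2$. Finally, $\E_{ij}X^2\ge p(S+2d)^2$ and $\frac12-\frac1N\ge\frac16$. This proves~\eqref{eq:production}, and with it the last assertion of the theorem.

\emph{Step 3: summation over pairs.}
Put $e_{ij}=|v_i-v_j|^\beta$ and $e_i=\sum_je_{ij}$. Schoenberg's theorem~\cite{Schoenberg} states that $\sum_{i,j}e_{ij}x_ix_j\le0$ whenever $\sum x_i=0$. Taking for $x_i$ the centered weights, we get
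\[
\sum_{i<j}e_{ij}(W_i-W_j)^2=\sum_ie_ix_i^2-\sum_{i,j}e_{ij}x_ix_j\ge V\min_ie_i .
\]
The triangle inequality $e_{jl}\le e_{ij}+e_{il}$ gives $\sum_{j<l}e_{jl}\le(N-1)e_i$ for every $i$. Averaging~\eqref{eq:production} over the pairs therefore yields
\[
\E[V_m\mid\text{past}]\ge\Big(1+\frac{\bar p_m}{2(N-1)}\Big)V_{m-1}\ge e^{\bar p_m/(2N)}\,V_{m-1}.
\]
So $e^{-s_m/4}V_m$ is a nonnegative submartingale, with infinite expectations allowed. The stopping time $m(s)$ is bounded, because $\sum e_{ij}\ge(\sum|v_i-v_j|^2)^{\beta/2}$ and the right-hand side is conserved. Optional stopping and $s_1\le1$ complete the proof.
\end{proof}

\begin{remark}
If $W\equiv0$ initially, the exceptional perturbations are those that preserve all relative speeds to first order. For any other perturbation, no consistent finite-variance pairwise rule can work with displacements alone, however the collisions are parametrized. The theorem concerns the weights themselves and not the error for one particular objective. It does not cover rules that carry second derivatives, or rules that are consistent only after summation over the partners. We now construct a rule of the latter kind.
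\end{remark}

\section{Adjoint DSMC with regression along the collision direction}\label{sec:method}

We first derive a forward rule for the weights and then transpose it. No displacements are needed. The weights start from $W_i=w_0(v_i(0))$ and define the signed measure
\[
h_t=\frac1N\sum_{i=1}^NW_i(t)\,\delta_{v_i(t)}.
\]

\subsection{Derivation of the weight dynamics}

The linearized gain term requires the two outgoing particles to carry the total weight $2(W_i+W_j)$. Giving $W_i+W_j$ to each of them doubles the variance. We treat the two copies of $W_i+W_j$ differently. By~\eqref{eq:isotropy}, the first copy may be shared equally, which reduces the variance. For the second copy, we let each particle receive the weight of its partner.

Now put $a_l=v_l\cdot\omega$. The new velocity
\[
v_i'=v_i+(a_j-a_i)\,\omega
\]
depends on the partner only through the number $a_j$. We may therefore replace $W_j$ by its conditional mean given $a_j$, and estimate that mean as follows.

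Fix a sample size $n$ and a bin width $\eps$. Put $l_1=j$, draw $l_2,\dots,l_n$ independently and uniformly from $\{1,\dots,N\}$, and draw $\vartheta$ uniformly from $[0,1)$. The \emph{bins} are the intervals $\eps(m+\vartheta+[0,1))$, $m\in\mathbb Z$. Let $I$ be the bin containing $a_j$, and let $\pi$ be a polynomial of degree less than $k$ that minimizes
\[
\sum_{p:\ a_{l_p}\in I}b(v_i-v_{l_p},\omega)\,\big(W_{l_p}-\pi(a_{l_p})\big)^2 .
\]
Since $b(v_i-v_j,\omega)>0$ in an actual collision, the fitted value
\begin{equation}\label{eq:fit}
\overline W_{ij}=\pi(a_j)=\sum_{p=1}^nc_pW_{l_p}
\end{equation}
is uniquely determined, and the coefficients $c_p$ do not depend on the weights. For $k=1$ it is a weighted average over the sampled particles in a slab. We define $\overline W_{ji}=\sum_p\tilde c_pW_{\tilde l_p}$ in the same way, from new random numbers.

The weights change at three kinds of events.
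\begin{itemize}
\item[(C)] \emph{Collision.} When $\{i,j\}$ collides, the new weights are
\[
W_i'=\tfrac12(W_i+W_j)+\overline W_{ij},\qquad W_j'=\tfrac12(W_i+W_j)+\overline W_{ji}.
\]
\item[(L)] \emph{Loss.} For each ordered pair $(i,j)$, at rate $n/N$, subtract $n^{-1}|v_i-v_j|^\beta W_j$ from $W_i$.
\item[(P)] \emph{Projection.} At rate $1$, subtract $\psi(v_i)$ from every $W_i$, where $\psi$ is the collision invariant that makes $h_t-h_0$ neutral. The event is skipped if the five basic invariants are linearly dependent in $L^2(\mu_t)$.
\end{itemize}
Event (L) accounts for the change in the collision frequency caused by the weights of the partners. Event (P) prevents a slow drift of the conserved quantities. Neither changes any velocity.

\subsection{The backward sweep}

All these operations are linear in the weights, with coefficients that depend only on the forward run and the auxiliary random numbers. Transposing them gives Algorithm~\ref{alg:backward}. By construction, its output satisfies
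\begin{equation}\label{eq:duality}
\widehat G=\br{h_T,r}
\end{equation}
for every realization. The score $w_0$ appears only in the last line, so one sweep serves all components of $\alpha$. The expected work of the sweep is $O(nN(1+T))$.

\begin{algorithm}[ht]
\caption{Adjoint DSMC with regression along the collision direction}\label{alg:backward}
\begin{algorithmic}[1]
\State Run DSMC on $[0,T]$ and record the collisions. Set $\hat\gamma_i=r(v_i(T))$ for all $i$, and $\Psi=0$.
\For{each event in reverse order of time, with the velocities just before that event}
\If{it is a collision of $\{i,j\}$}
\State Set $x=\hat\gamma_i$ and $y=\hat\gamma_j$. Then set $\hat\gamma_i=\hat\gamma_j=(x+y)/2$.
\State For $p=1,\dots,n$, add $c_px$ to $\hat\gamma_{l_p}$ and $\tilde c_py$ to $\hat\gamma_{\tilde l_p}$, with the coefficients of~\eqref{eq:fit}.
\ElsIf{it is a loss event for $(i,j)$}
\State Subtract $n^{-1}|v_i-v_j|^\beta\hat\gamma_i$ from $\hat\gamma_j$.
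\ElsIf{it is a projection event}
\State Fit a collision invariant $\psi$ to the data $(v_i,\hat\gamma_i)$ by least squares.
\State Subtract $\psi(v_i)$ from every $\hat\gamma_i$, and add $\psi$ to $\Psi$.
\EndIf
\EndFor
\State Return $\widehat G=\frac1N\sum_i\big(\hat\gamma_i+\Psi(v_i(0))\big)\,w_0(v_i(0))$.
\end{algorithmic}
\end{algorithm}

\subsection{Stability and accuracy}

\begin{theorem}\label{thm:main}
Let $0<\beta\le1$, $k\ge1$ and $A\ge1$, and assume (H). There are positive constants $\eps_0$, $m_0$, $N_0$ and $C$ such that the following holds whenever
\[
N\ge N_0,\qquad N^{-1/3}\le\eps\le\eps_0,\qquad n\eps\ge m_0,\qquad 0\le T\le N^A .
\]
There is an event $\Omega$, determined by the forward run, with $\mathbb P(\Omega^c)\le CN^{-A}$, such that
\[
\sup_{t\le T}\E\Big[\frac1N\sum_iW_i(t)^2;\,\Omega\Big]\le C,\qquad
\E\big[\,|\widehat G-\partial_\alpha J|;\,\Omega\big]\le C\big(N^{-1/2}+\eps^k\big).
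\]
\end{theorem}

We may assume $m_0\ge1$. The choice $\eps=m_0/n$ then gives the error $O(N^{-1/2}+n^{-k})$ for $m_0/\eps_0\le n\le N^{1/3}$. A fixed $n$ gives a stable method whose cost is proportional to the number of collisions. A slowly growing $n$ gives the full Monte Carlo rate.

\begin{corollary}
Assume (H) with $k\ge2$. For every $T\ge0$ and $0<\delta<1/2$, the derivative $\partial_\alpha J$ can be computed to within $\delta$, with probability at least $0.99$, at expected work $C\delta^{-2-1/k}\log(1/\delta)$. The constant $C$ does not depend on $T$.
\end{corollary}

\begin{proof}
The invariant $\psi$ in Lemma~\ref{lem:adjoint} does not depend on $T$. Hence replacing $T$ by $\min(T,C\log(1/\delta))$ changes the derivative by at most $\delta/2$. Take $N=\lceil C\delta^{-2}\rceil$, $\eps=N^{-1/(2k)}$ and $n=\lceil m_0/\eps\rceil$, and apply Theorem~\ref{thm:main} and Markov's inequality. The forward run costs $O(N\log N)$ per unit time if pairs are proposed at rates proportional to $\br{v_i}+\br{v_j}$ from a binary tree, so the sweep dominates the work.
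\end{proof}

\section{Error analysis}\label{sec:analysis}

The proof of Theorem~\ref{thm:main} combines two estimates. The first bounds the weak error of $h_t$ by a small multiple of the size of the weights. The second bounds the size of the weights by a weak norm of $h_t$. We put $\ell=2q_1+10$, so that $\ell\ge34$, and define
\[
Y_p=\frac1N\sum_iW_i^2\br{v_i}^p,\qquad |h|_*^2=\int\big|\br{h,e^{\mathrm i\zeta\cdot v}}\big|^2e^{-|\zeta|^2}d\zeta .
\]
We denote by $\cG$ the generator of the events (C) and (L), and by $\cG_{\rm tot}$ the generator that includes (P). We always assume $\eps\le1/(2\ell)$.

\subsection{The forward particle system}

Given a constant $a$, we call $\mu_t$ \emph{good} if
\begin{equation}\label{eq:good}
\|\mu_t\|_{2\ell+2}\le a\qquad\text{and}\qquad|\mu_t(E)-f_t(E)|\le N^{-2/5}
\end{equation}
for every ball $E\subset\{|v|\le N\}$ and every intersection $E$ of such a ball with a slab. Let $\tau$ be the infimum of the times at which $\mu_t$ is not good. The following lemma is proved in~\ref{app:forward}.

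\begin{lemma}\label{lem:forward}
Assume (H), and let $T\le N^A$.
\begin{enumerate}
\item[(i)] For all $p,q\geq 2$, all $t\le T$ and all Borel $\phi$, we have $\big(\E|\br{\mu_t-f_t,\phi}|^p\big)^{1/p}\le C_{p,q,A}N^{-1/2}\|\phi\|_{0,q}$.
\item[(ii)] For a suitable constant $a$, we have $\mathbb P(\tau\le T)\le CN^{-A}$.
\end{enumerate}
\end{lemma}

We fix this $a$ and take $\Omega=\{\tau>T\}$. Good states satisfy
\begin{equation}\label{eq:weak}
|\br{\mu_t-f_t,\phi}|\le\eta_N\|\phi\|_{1,\ell},
\end{equation}
where $\eta_N\to0$ is deterministic and independent of $t$. To see this, truncate $\phi$ using the moment bounds, replace it by its averages over small balls, and apply~\eqref{eq:good} to those balls.

For large $N$, good states have two further properties. First, by~\eqref{eq:weak} and Lemma~\ref{lem:adjoint}(i), the Gram matrix of $1,v,|v|^2$ in $L^2(\mu_t)$ has a uniformly bounded inverse. Second, $\nu_{\mu_t}\ge\nu_0>0$. For large $v$ this follows from $\nu_\mu\ge\br v^\beta-a$. For bounded $v$ it holds because a ball of small fixed radius has mass at most $1/2$.

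In the next two subsections the state $\mu=\mu_t$ is good, $N$ is large, and the weights are arbitrary. We write $u=v_i-v_j$.

\subsection{Consistency of the regression}

Fix $i$, $\omega$ and $\vartheta$, and write $b_l=b(v_i-v_l,\omega)$. For a sample $\cS=(l_1,\dots,l_n)$ of independent uniform indices, define
\[
(x,y)_\cS=\frac1n\sum_{p=1}^nb_{l_p}x_py_p ,
\]
ignoring the members with $b_{l_p}=0$. We identify $W$ with the vector $(W_{l_p})_p$, and a function of $a$ with the vector of its values at the points $a_{l_p}$. Let $P_I$ be the orthogonal projection onto the functions $\pi\one_I$ with $\deg\pi<k$, and let $P=\sum_IP_I$. Then $\overline W_{ij}=(PW)_1$ when $l_1=j$. Because the sample is exchangeable,
\begin{equation}\label{eq:exchange}
\frac1N\sum_jb_j\,\E F(\overline W_{ij},j)=\E\,\frac1n\sum_pb_{l_p}F\big((PW)_p,l_p\big)
\end{equation}
for every function $F$.

For $0\le q\le\ell$, the factor $\br{v_i'}^q$ varies by at most a factor $(1+\eps)^\ell\le2$ as $a_j$ ranges over a bin. Each $P_I$ is a contraction, so~\eqref{eq:exchange} gives
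\[
\sum_jb_j\,\E\overline W_{ij}^2\,\br{v_i'}^q\le2\sum_jb_jW_j^2\br{v_i'}^q .
\]
Since $(W_i')^2\le W_i^2+W_j^2+2\overline W_{ij}^2$, it follows from~\eqref{eq:isotropy} that
\begin{equation}\label{eq:gain}
\frac1{N^2}\sum_{i,j}\int b_j\,\E(W_i')^2\br{v_i'}^q\,d\omega\le\frac6{N^2}\sum_{i,j}W_i^2\,|u|^\beta\,\Pi\br\cdot^q(v_i,v_j).
\end{equation}

\begin{lemma}\label{lem:consistency}
Let $\|\phi\|_{k,q_1}\le1$. Then
\[
\big|\cG\br{h,\phi}-\br{h,L^*[\mu]\phi}\big|\le C\eps^kY_\ell^{1/2}.
\]
The events (C) and (L) contribute at most $CY_\ell/N$ per unit time to the predictable quadratic variation of $\br{h,\phi}$.
\end{lemma}

\begin{proof}
By the definition of the events,
\[
\cG\br{h,\phi}=\frac1{N^2}\sum_{i,j}\Big[\int b_j\,\E W_i'\,\phi(v_i')\,d\omega-|u|^\beta(W_i+W_j)\phi(v_i)\Big].
\]
If $\overline W_{ij}$ is replaced by $W_j$, then~\eqref{eq:isotropy} and the symmetry in $i,j$ turn this into $\br{h,L^*[\mu]\phi}$. Put $g(a)=\phi(v_i+(a-a_i)\omega)$, so that $\phi(v_i')=g(a_j)$. By~\eqref{eq:exchange}, the error made in the replacement is
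\[
\frac1N\sum_i\int\E\,(PW-W,g)_\cS\,d\omega=\frac1N\sum_i\int\E\,(PW-W,g-\pi_g)_\cS\,d\omega .
\]
Here $\pi_g$ is, on each bin, the Taylor polynomial of $g$ of degree $k-1$ at the midpoint. We have $\|PW-W\|_\cS\le\|W\|_\cS$ and $|g-\pi_g|(a_l)\le C\eps^k(\br{v_i}+\br{v_l})^{q_1}$. The Cauchy--Schwarz inequality and~\eqref{eq:good} bound the error by $C\eps^kY_1^{1/2}$.

A collision changes $\br{h,\phi}$ by a sum of four terms of the form $\pm N^{-1}W\phi$. By~\eqref{eq:gain} with $q=2q_1$, collisions contribute at most $CY_{2q_1+1}/N$ to the quadratic variation. Loss events contribute at most $CY_2/(nN)$.
\end{proof}

\subsection{Dissipation of the weights}

We need a standard compactness fact. Note that $\|h\|_2^2\le\|\mu\|_4Y_0\le CY_0$.

\begin{lemma}\label{lem:compact}
Let $\mathcal H$ be a family of kernels such that the functions $H(v,\tilde v)\br v^{-2}\br{\tilde v}^{-2}$, $H\in\mathcal H$, form a relatively compact subset of $C_0(\bbR^6)$. For every $\delta>0$ there is $C_\delta$ such that, for all $H\in\mathcal H$ and all measures $h$,
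\[
\Big|\iint H\,dh\,dh\Big|\le\delta\|h\|_2^2+C_\delta|h|_*^2 .
\]
\end{lemma}

\begin{proof}
Otherwise there are $H_m\in\mathcal H$ and $h_m$ with $\|h_m\|_2=1$, $|h_m|_*\to0$ and $|\iint H_m\,dh_m\,dh_m|>\delta$. Along a subsequence, $\br v^2h_m$ converges weakly-$*$ to some $\br v^2h$. The Fourier transforms of the $h_m$ then converge pointwise to that of $h$, so $h=0$ by Fatou's lemma. Hence the tensor squares of $\br v^2h_m$ tend to zero weakly-$*$, and therefore uniformly on compact subsets of $C_0(\bbR^6)$. This is a contradiction.
\end{proof}

The next lemma is the central estimate. For one direction $\omega$, regression on narrow bins need not reduce the weights at all. After averaging over $\omega$, however, two particles at distance $d$ share a bin with probability of order $\eps/d$. The mean square of the fitted values is therefore governed by a kernel of Coulomb type, uniformly in $\eps$.

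\begin{lemma}\label{lem:regression}
Put
\[
Z(W)=\frac1{N^2}\sum_{i,j}\int b_j\,\E\overline W_{ij}^2\,d\omega .
\]
For every $\delta>0$ there are $\eps_0,m_0,N_0,C_\delta$ such that
\[
Z(W)\le\delta Y_2+C_\delta|h|_*^2
\]
in every good state, provided that $N\ge N_0$, $N^{-1/3}\le\eps\le\eps_0$ and $n\eps\ge m_0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:exchange},
\[
Z(W)=\frac1N\sum_i\int\E\sum_I\|P_IW\|_\cS^2\,d\omega .
\]
For fixed $\vartheta$, contractivity gives
\begin{equation}\label{eq:trivial}
\E\|P_IW\|_\cS^2\le\frac1N\sum_{j:\,a_j\in I}b_jW_j^2 .
\end{equation}

\emph{Step 1: large velocities and grazing collisions.}
Let $R\ge2$, and let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to $1$ for $|v|\le R-1$ and to $0$ for $|v|\ge R$. Put $\widetilde W_j=\chi(v_j)W_j$. Since $Z$ is a nonnegative quadratic form, \eqref{eq:trivial} gives
\[
Z(W)\le2Z(\widetilde W)+2Z(W-\widetilde W)\le2Z(\widetilde W)+CY_2/R .
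\]
By~\eqref{eq:trivial} and the moment bound, the indices $i$ with $|v_i|>R$ contribute at most $CY_2/R$ to $Z(\widetilde W)$.

Let $\eps\le\eta\le1$. On the bins within distance $\eta$ of $a_i$ we have $b_j\le2(2\eta)^\beta$, so these bins contribute at most $4\eta^\beta Y_0$. Bins that miss $[-R,R]$ contribute nothing. We call the remaining bins \emph{regular}. We fix $R$ and $\eta$ so that all the errors so far total at most $\delta Y_2/2$. From now on, constants may depend on $R$ and $\eta$.

\emph{Step 2: a regular bin.}
Let $|v_i|\le R$, and let $I=[x,x+\eps)$ be regular. Put
\[
\mathbf p(y)=(1,y,\dots,y^{k-1})^{\mathsf T}\one_{[0,1)}(y),\qquad \mathbf p_I(a)=\mathbf p\big((a-x)/\eps\big).
\]
Define
\[
\Gamma=\frac1n\sum_pb_{l_p}\,\mathbf p_I(a_{l_p})\,\mathbf p_I(a_{l_p})^{\mathsf T},\qquad
\mathbf z=\frac1n\sum_pb_{l_p}\widetilde W_{l_p}\,\mathbf p_I(a_{l_p}).
\]
When $\Gamma$ is invertible, $\|P_I\widetilde W\|_\cS^2=\mathbf z^{\mathsf T}\Gamma^{-1}\mathbf z$.

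Divide $I$ into equal subintervals $I_1,\dots,I_{2k}$, and put $E_m=\{|v|\le R+2,\ v\cdot\omega\in I_m\}$. By Lemma~\ref{lem:adjoint}(i), $f_t(E_m)\ge2c_1\eps$ for some $c_1>0$. By~\eqref{eq:good} and $\eps\ge N^{-1/3}$, we have $\mu(E_m)\ge c_1\eps$ for large $N$. On $E_m$ we also have $b(v_i-v,\omega)\ge2\eta(2R+2)^{\beta-1}$.

Let $\mathcal A$ be the event that each $E_m$ contains at least $c_1n\eps/4$ members of the sample. A polynomial of degree less than $k$ is controlled by its values at any $k$ points taken one from each of the separated intervals $I_1,I_3,\dots,I_{2k-1}$. Hence $\Gamma\ge c\eps\,\mathrm{Id}$ on $\mathcal A$. By Chebyshev's inequality, $\mathcal A^c$ has probability at most $C/(n\eps)$, also when conditioned on any one member of the sample.

On $\mathcal A^c$ we use contractivity, term by term as in~\eqref{eq:trivial}. On $\mathcal A$ we use the bound on $\Gamma$ and the fact that $\mathbf z$ is an average of $n$ independent vectors. The result is
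\[
\E\|P_I\widetilde W\|_\cS^2\le\frac C\eps\Big|\int\chi(v)\,b(v_i-v,\omega)\,\mathbf p_I(v\cdot\omega)\,h(dv)\Big|^2+\frac C{n\eps}\cdot\frac1N\sum_{j:\,a_j\in I}W_j^2 .
\]
The last term sums over the bins to at most $CY_0/m_0$.

\emph{Step 3: averaging over the direction.}
The first term is nonnegative, so we may sum it over all bins. After integration in $\vartheta$ and $\omega$ it becomes $C\iint H_\eps\,dh\,dh$, where
\[
H_\eps(v,\tilde v)=\frac{\chi(v)\chi(\tilde v)}\eps\int b(v_i-v,\omega)\,b(v_i-\tilde v,\omega)\,\Theta\Big(\frac{(v-\tilde v)\cdot\omega}\eps\Big)d\omega
\]
and $\Theta(s)=\int\mathbf p(y+s)\cdot\mathbf p(y)\,dy$. The function $\Theta$ is bounded and supported in $[-1,1]$. With $d=|v-\tilde v|$, the variable $(v-\tilde v)\cdot\omega$ is uniform on $[-d,d]$. Therefore
\[
|H_\eps(v,\tilde v)|\le C\chi(v)\chi(\tilde v)/\max(d,\eps).
\]
Use a continuous partition of unity to split $H_\eps$ into a part supported in $d\le2\rho$ and a part supported in $d\ge\rho$, where $0<\rho<1$.

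For the first part, the function $\tilde v\mapsto\one_{d\le2\rho}/\max(d,\eps)$ is bounded by $1/\eps$ and its superlevel sets are balls. By~\eqref{eq:good} and the boundedness of $f_t$, its integral against $\mu$ is at most
\[
C\rho^2+N^{-2/5}/\eps\le C\rho^2+N^{-1/15}.
\]
Since $2|W_jW_l|\le W_j^2+W_l^2$, this part contributes at most $C(\rho^2+N^{-1/15})Y_0$.

For the second part, $b$ is continuous. As $\eps\to0$, the kernel $H_\eps$ thus converges, uniformly for $d\ge\rho$ and $|v_i|\le R$, to $\chi(v)\chi(\tilde v)(2d)^{-1}\int\Theta$ times the average of $b(v_i-v,\omega)\,b(v_i-\tilde v,\omega)$ over the great circle $\omega\perp v-\tilde v$. This limit is jointly continuous in $(v_i,v,\tilde v)$ and compactly supported, so Lemma~\ref{lem:compact} applies to the family indexed by $|v_i|\le R$. The difference from the limit contributes $o(1)Y_0$ as $\eps\to0$.

To finish, choose $\rho$ small, then the parameter in Lemma~\ref{lem:compact}, and finally $\eps_0$, $m_0$ and $N_0$.
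\end{proof}

\begin{lemma}\label{lem:dissipation}
There is $\theta>0$ such that, for suitable $\eps_0,m_0,N_0$ and under the conditions of Lemma~\ref{lem:regression}, the functional $Y=Y_0+\theta Y_\ell$ satisfies
\[
\cG Y\le-cY+C|h|_*^2
\]
in every good state.
\end{lemma}

\begin{proof}
For $q=0$ and $q=\ell$, loss events contribute to $\cG Y_q$ at most
\[
-2\iint|v-v_*|^\beta\br v^q\,h(dv)\,h(dv_*)+\frac CnY_2 .
\]

We begin with $q=\ell$. The double integral is bounded by $C\|h\|_{\ell+1}^2\le C\|\mu\|_{2\ell+2}Y_0\le CY_0$. By~\eqref{eq:gain} and~\eqref{eq:povzner}, outgoing particles contribute at most $\frac{18}{\ell+2}Y_{\ell+\beta}+CY_0$. The removal of incoming particles contributes
\[
-\frac1N\sum_i\nu_\mu(v_i)W_i^2\br{v_i}^\ell\le-Y_{\ell+\beta}+CY_\ell .
\]
Since $\ell\ge34$ and $CY_\ell\le\frac14Y_{\ell+\beta}+C'Y_0$, we obtain
\begin{equation}\label{eq:tail}
\cG Y_\ell\le-\tfrac14Y_\ell+C_1Y_0 .
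\end{equation}

For $q=0$ we use the sharper inequality $(W_i')^2\le\frac5{16}(W_i+W_j)^2+5\overline W_{ij}^2$. It gives
\[
\cG Y_0\le-\frac38\nu_0Y_0+2\Big|\iint|v-v_*|^\beta\,dh\,dh\Big|+5Z(W)+\frac CnY_2 .
\]
For any $\delta>0$, Lemmas~\ref{lem:compact} and~\ref{lem:regression} then yield
\begin{equation}\label{eq:bulk}
\cG Y_0\le-\tfrac38\nu_0Y_0+\delta Y_\ell+C_\delta|h|_*^2
\end{equation}
for suitable $\eps_0,m_0,N_0$. Take $\theta=\nu_0/(8C_1)$ and $\delta=\theta/8$, and add $\theta$ times~\eqref{eq:tail} to~\eqref{eq:bulk}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\varrho=N^{-1/2}+\eps^k$, and define
\[
D_t=\int(1,v,|v|^2)\,d(h_t-h_0)\in\bbR^5,\qquad \bar Y=\sup_{t\le T}\E[Y(t);\,t<\tau].
\]
The functional $Y$ is comparable to $Y_\ell$. We use the following consequence of Dynkin's formula, obtained by localization and Fatou's lemma. If $F,R\ge0$ and $\cG_{\rm tot}F\le-cF+R$ in good states, then
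\begin{equation}\label{eq:dynkin}
\E[F(t);\,t<\tau]\le\E F(0)+c^{-1}\sup_{s\le t}\E[R(s);\,s<\tau].
\end{equation}

\emph{Step 1: the conserved quantities and the weights.}
In a good state, a projection event sets $D$ to zero and changes each $W_i$ by at most $C|D|\br{v_i}^2$. The operator $L^*[\mu]$ annihilates collision invariants. Lemmas~\ref{lem:consistency} and~\ref{lem:dissipation}, with Young's inequality, therefore give
\[
\cG_{\rm tot}|D|^2\le-\tfrac12|D|^2+C\varrho^2Y,\qquad \cG_{\rm tot}Y\le-cY+C|h|_*^2+C|D|^2 .
\]
Since $|h|_*^2\le CY$, and $\E Y(0)\le C$ by (H), Gronwall's lemma shows that $\bar Y$ is finite. Then~\eqref{eq:dynkin} gives
\begin{equation}\label{eq:DY}
\E[|D_t|^2;\,t<\tau]\le C\varrho^2\bar Y,\qquad
\bar Y\le C+C\varrho^2\bar Y+C\sup_{t\le T}\E[|h_t|_*^2;\,t<\tau].
\end{equation}

\emph{Step 2: comparison with the continuous adjoint.}
Fix $t\le T$ and a function $\phi$ with $\|\phi\|_{k+1,q_0}\le1$. Let $\gamma_s$ solve the adjoint equation~\eqref{eq:adjoint} with final value $\phi$ at time $t$. By Lemma~\ref{lem:adjoint}, $\gamma_s=\psi+\tilde\gamma_s$, where $\psi$ is a collision invariant with bounded coefficients and $\|\tilde\gamma_s\|_{k+1,q_1}\le Ce^{-\lambda(t-s)}$. Put
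\[
F_s=L^*[\mu_s-f_s]\tilde\gamma_s=\partial_s\tilde\gamma_s+L^*[\mu_s]\tilde\gamma_s .
\]
Dynkin's formula for $\br{h_s,\tilde\gamma_s}$ gives, on $\{t<\tau\}$,
\begin{equation}\label{eq:error}
\br{h_t,\phi}=\br{h_0,\gamma_0}+\int_0^t\br{h_s,F_s}\,ds+\mathcal R_t .
\end{equation}
The remainder $\mathcal R_t$ has three parts:
\begin{itemize}
\item the term $\br{h_t-h_0,\psi}$, which is bounded by $C|D_t|$;
\item a drift, which by Lemma~\ref{lem:consistency} is bounded by $C\int_0^te^{-\lambda(t-s)}\big(\eps^kY^{1/2}+|D|\big)ds$;
\item a martingale stopped at $\tau$, with predictable quadratic variation at most $C\int_0^{t\wedge\tau}e^{-2\lambda(t-s)}\big(Y/N+|D|^2\big)ds$.
\end{itemize}
By~\eqref{eq:DY},
\begin{equation}\label{eq:remainder}
\E[\mathcal R_t^2;\,t<\tau]\le C\varrho^2\bar Y .
\end{equation}

Next, put $\Xi_s=\|F_s\|_{0,q_1+2}$, so that $|\br{h_s,F_s}|\le C\,\Xi_s\,Y(s)^{1/2}$. The bracket in the definition of $\kappa_{\tilde\gamma_s}$ vanishes at $u=0$, which compensates for the derivative of $|u|^\beta$. Hence
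\[
|\kappa_{\tilde\gamma_s}|+|\nabla_{v,v_*}\kappa_{\tilde\gamma_s}|\le Ce^{-\lambda(t-s)}\br v^{q_1+1}\br{v_*}^{q_1+1}.
\]
This gives two bounds on $\Xi_s$. In good states, \eqref{eq:weak} yields
\begin{equation}\label{eq:Xi1}
\Xi_s\le C\eta_N\,e^{-\lambda(t-s)} .
\end{equation}
Morrey's inequality and Lemma~\ref{lem:forward}(i), applied for each fixed $v$, yield
\begin{equation}\label{eq:Xi2}
\E\,\Xi_s^4\le C\int\E\big(|F_s(v)|^4+|\nabla F_s(v)|^4\big)\br v^{-4q_1-8}dv\le CN^{-2}e^{-4\lambda(t-s)} .
\end{equation}

\emph{Step 3: stability.}
By (H), $\E\br{h_0,\gamma_0}^2\le C$. Thus~\eqref{eq:error}, \eqref{eq:remainder} and~\eqref{eq:Xi1} imply
\[
\E[\br{h_t,\phi}^2;\,t<\tau]\le C+C(\eta_N^2+\varrho^2)\bar Y .
\]
Apply this to $\br\zeta^{-k-1}\cos(\zeta\cdot v)$ and $\br\zeta^{-k-1}\sin(\zeta\cdot v)$, and integrate against $\br\zeta^{2k+2}e^{-|\zeta|^2}d\zeta$. The same bound follows for $\E[|h_t|_*^2;\,t<\tau]$. By~\eqref{eq:DY},
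\[
\bar Y\le C+C(\eta_N^2+\varrho^2)\bar Y .
\]
The constant is independent of $N$, $n$, $\eps$ and $T$. After decreasing $\eps_0$ and increasing $N_0$, we conclude that $\bar Y\le C$. This is the first assertion of the theorem.

\emph{Step 4: accuracy.}
Take $t=T$ and $\phi=r$ in~\eqref{eq:error}, after normalizing $r$. By~\eqref{eq:duality} the left-hand side is $\widehat G$. The term $\br{h_0,\gamma_0}$ is an average of $N$ independent variables with bounded variance, and its mean is $\partial_\alpha J$ by~\eqref{eq:adjoint}. By the Cauchy--Schwarz inequality and~\eqref{eq:Xi2},
\[
\E\Big[\int_0^T|\br{h_s,F_s}|\,ds;\,\Omega\Big]\le C\bar Y^{1/2}\int_0^T(\E\,\Xi_s^2)^{1/2}ds\le CN^{-1/2}.
\]
Finally, $\E[|\mathcal R_T|;\Omega]\le C\varrho$ by~\eqref{eq:remainder}, and $\mathbb P(\Omega^c)\le CN^{-A}$ by Lemma~\ref{lem:forward}(ii). \qed

\section{Conclusion}\label{sec:conclusion}

The stability of the original adjoint DSMC method is special to Maxwell molecules. For VHS kernels with $0<\beta\le1$, a consistent pairwise rule with weights and displacements has infinite variance or, outside degenerate cases, exponentially growing weights. A one-dimensional regression at each collision restores stability. For the spatially homogeneous equation under assumption (H), the resulting gradient reaches the Monte Carlo rate with a constant independent of the final time, on horizons of any polynomial length in $N$.

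Several questions remain. The thresholds $\eps_0$ and $m_0$ are not computed in our proof, and numerical experiments are needed to find practical values. The method uses only particles that could have been collision partners, so it can be run inside a spatial cell. We have proved nothing for that setting, where sharing a weight between two positions introduces an additional error. Steady flows with boundaries, and Coulomb collisions, are natural next cases.

\appendix

\section{Stability of the linearized equation}\label{app:linear}

We prove Lemma~\ref{lem:linear}. The method is that of~\cite{Arkeryd,GMM}; we give the argument because we need it for measures and for time-dependent backgrounds. Write $L[g]=K'[g]-\nu_g$, where $\br{K'[g]h,\phi}=\br{h,K[g]\phi}$.

\subsection{Finite times}

By~\eqref{eq:povzner}, the bound $\nu_g\ge\br v^\beta-\|g\|_1$ and $6/(q+2)\le1/2$, solutions satisfy
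\begin{equation}\label{eq:apriori}
\frac d{dt}\|h\|_q\le\int\Big(C-\frac14\br v^{q+\beta}\Big)|h|(dv).
\end{equation}
The same estimate holds when the kernel of $K'$ is replaced by its absolute value. Hence the Duhamel series in powers of $K'$ converges and defines the propagator, with
\begin{equation}\label{eq:finite}
\|U(s,t)h\|_q+\frac14\int_s^t\|U(s,s')h\|_{q+\beta}\,ds'\le e^{C(t-s)}\|h\|_q .
\end{equation}
By~\eqref{eq:apriori}, solutions with $\int\|h\|_{q+\beta}\,dt<\infty$ are unique. They conserve the five moments.

\subsection{Linearization at equilibrium}

Take $g_t=M$, and work first in $L^1(\br v^qdv)$. Let $\chi_R$ denote multiplication by the indicator of $\{|v|\le R\}$. Since $\nu_M\ge c\br v^\beta$, the computation~\eqref{eq:apriori} shows that $K'[M](1-\chi_R)-\nu_M$ generates an exponentially decaying semigroup when $R$ is large. The operator $K'[M]\chi_R$ is compact, because its adjoint $\chi_RK[M]$ is compact by Lemma~\ref{lem:smoothing} and the Arzel\`a--Ascoli theorem.

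A compact perturbation of the generator of an exponentially decaying semigroup generates a quasi-compact semigroup. Such a semigroup is the direct sum of an exponentially decaying part and a finite-dimensional part whose eigenvalues have nonnegative real part~\cite[Section V.3]{EN}. The neutral functions in $L^2(M^{-1}dv)$ are dense among all neutral functions, and their orbits tend to zero by (F2). So the finite-dimensional part vanishes on neutral functions, and
\[
\|e^{tL[M]}(h-P_Mh)\|_q\le Ce^{-\lambda t}\|h\|_q .
\]

To extend this to measures, use
\[
e^{tL[M]}h=e^{-t\nu_M}h+\int_0^te^{(t-s)L[M]}K'[M]\,e^{-s\nu_M}h\,ds .
\]
By Carleman's representation, $K'[M]$ maps measures to functions. Also $\int_0^\infty e^{\lambda s}\|K'[M]e^{-s\nu_M}h\|_q\,ds\le C\|h\|_q$ for small $\lambda$. Applying $1-P_M$, which commutes with the semigroup, gives the same decay for measures.

\subsection{Perturbation}

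Choose $t_1$ so that $e^{t_1L[M]}$ has norm at most $1/4$ on neutral measures. For $s\ge s_0(a,\delta_0)$ we have $\|g_s-M\|_{q+1}\le2\delta_0\le1$. Duhamel's formula and~\eqref{eq:finite} then give
\[
\|U(s,s+t_1)h-e^{t_1L[M]}h\|_q\le C\delta_0\|h\|_q,
\]
with $C$ independent of $a$ and $\delta_0$. For small $\delta_0$, the operator $U(s,s+t_1)$ thus has norm at most $1/2$ on neutral measures. Together with~\eqref{eq:finite} on $[0,s_0]$, this proves the exponential decay. The bound for general $h$ follows from~\eqref{eq:split}, whose source term is neutral and bounded by $C\|h\|_q$. \qed

\section{Estimates for the forward DSMC method}\label{app:forward}

We prove Lemma~\ref{lem:forward} by following the Boltzmann flow started from the empirical measure, as in~\cite{MM,Heydecker}. We may assume $q\ge10$. An event has \emph{overwhelming probability} if its complement has probability $O(N^{-p})$ for every $p$.

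\subsection{Moments}

The event $\Omega_0=\{\|\mu_0\|_2\le\|f_0\|_2+1\}$ has overwhelming probability. Energy is conserved, so~\eqref{eq:moments} gives $\sup_t\E[\|\mu_t\|_m;\Omega_0]\le C_m$ for all $m$. By Jensen's inequality, $\|\mu\|_m^p\le\|\mu\|_{mp}$, so all powers of these moments are bounded in mean as well.

Let $\mathcal M$ be a compensated sum over collisions. Suppose that its jump at a collision of $\{i,j\}$ at time $s$ is at most $N^{-1}\rho(s)(\br{v_i}+\br{v_j})^m$, where $\rho$ is deterministic and $\sup\rho+\int\rho^2\le C$. Kunita's inequality~\cite[Theorem 4.4.23]{Applebaum} bounds $\E\sup|\mathcal M|^p$, for $p\geq2$, by a constant times the sum of two terms: the moment of order $p/2$ of the predictable quadratic variation, and the expected sum of the $p$-th powers of the jumps. Hence
\begin{equation}\label{eq:kunita}
\E\big[\sup|\mathcal M|^p;\,\Omega_0\big]\le C\big(N^{-p/2}+N^{1-p}\big)\le CN^{-p/2}.
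\end{equation}

Let $\mathcal M$ now be the martingale part of $\|\mu_t\|_m$. On $\Omega_0$, inequality~\eqref{eq:moments} gives
\[
\|\mu_t\|_m\le\|\mu_0\|_m+C+\int_0^te^{s-t}d\mathcal M_s .
\]
Apply~\eqref{eq:kunita} to $\int e^{s-t'}\one_{s\le t'}\,d\mathcal M_s$ for each integer $t'\le T+1$, and take a union bound. It follows that for each $m$ there is a constant $a_m$ such that $\sup_{t\le T}\|\mu_t\|_m\le a_m$ with overwhelming probability.

\subsection{Expansion of the Boltzmann flow}

Let $\mathcal C$ be the set of probability measures $g$ with all moments finite, with $\|g\|_{2q+4}\le a'$, and with momentum and energy within $\delta_1$ of those of $f_0$. Here $a'$ is large and $\delta_1$ is small. By (F1), \eqref{eq:moments} and the Cauchy--Schwarz inequality, $\|S_tg-M_g\|_{q+2}\le Ce^{-\lambda t}$ uniformly on $\mathcal C$. Also $\|M_g-M\|_{q+2}\le C\delta_1$. Thus Lemma~\ref{lem:linear}, with exponents $q$ and $q+1$, applies to the paths $S_tg$ and to the average of any two of them. Let $U_g$ be the propagator along $S_tg$.

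For $g,\tilde g\in\mathcal C$, put $\rho(t)=e^{-\lambda t}$ if $\tilde g-g$ is neutral, and $\rho(t)=1$ otherwise. The difference $z_t=S_t\tilde g-S_tg$ solves the equation linearized about the average of the two solutions. The remainder $z_t-U_g(0,t)z_0$ solves the equation linearized about $S_tg$, with zero initial value and the neutral source $Q(z_t,z_t)$. Therefore
\begin{equation}\label{eq:taylor}
\|z_t\|_{q+1}\le C\rho(t)\|z_0\|_{q+1},\qquad\|z_t-U_g(0,t)z_0\|_q\le C\rho(t)\|z_0\|_{q+1}^2 .
\end{equation}
Since $\partial_tS_tg$ solves the linearized equation, we also have $\partial_tS_tg=U_g(0,t)Q(g,g)$.

\subsection{Proof of part (i)}

Let $\|\phi\|_{0,q}\le1$. We treat the collisions and the initial sampling separately.

One collision changes $\|\mu\|_{2q+4}$ by at most a fixed factor. With overwhelming probability, therefore, all the states $\mu_s$, $s\le T$, and all the states that can be reached from them by one collision lie in $\mathcal C$. Apply Dynkin's formula to $s\mapsto\br{S_{t-s}\mu_s,\phi}$, stopped when this fails. The time derivative is $-\br{U_{\mu_s}(0,t-s)Q(\mu_s,\mu_s),\phi}$, and it cancels the mean of the linear part of the jumps. The jumps of $\mu_s$ are neutral. By~\eqref{eq:taylor}, what remains is a drift bounded by $CN^{-1}e^{-\lambda(t-s)}$ and a martingale to which~\eqref{eq:kunita} applies. Hence $\br{\mu_t-S_t\mu_0,\phi}$ is $O(N^{-1/2})$ in $L^p$ on an event of overwhelming probability.

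For the initial sampling, put
\[
g_l=\frac1N\sum_{i\le l}\delta_{v_i(0)}+\Big(1-\frac lN\Big)f_0,\qquad 0\le l\le N.
\]
By the maximal inequality for sums of independent variables, all $g_l$ lie in $\mathcal C$ with overwhelming probability. On that event, \eqref{eq:taylor} gives
\[
\br{S_t\mu_0-f_t,\phi}=\frac1N\sum_{l=1}^N\one_{\{g_{l-1}\in\mathcal C\}}\br{U_{g_{l-1}}(0,t)(\delta_{v_l(0)}-f_0),\phi}+O\Big(\frac1{N^2}\sum_{l=1}^N\br{v_l(0)}^{2q+2}\Big).
\]
The summands in the first sum are martingale differences bounded by $C\br{v_l(0)}^q$. By Burkholder's inequality, the right-hand side is $O(N^{-1/2})$ in $L^p$.

On the exceptional events we use $|\br{\mu_t,\phi}|\le(N\|\mu_0\|_2)^{q/2}$ and the Cauchy--Schwarz inequality. Their contribution is smaller than any power of $N$. This proves (i).

\subsection{Proof of part (ii)}

The moment condition in~\eqref{eq:good} holds on $[0,T]$ with overwhelming probability for $a=a_{2\ell+2}$.

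For the second condition, discretize the parameters of the balls and slabs. This gives a family of at most $N^C$ Borel sets such that every admissible $E$ lies between two members that differ by Lebesgue measure at most $1/N$. Take also a time grid of mesh $1/N$ on $[0,T+1]$. By (i) with large $p$ and a union bound, $|\mu_t-f_t|\le\frac12N^{-2/5}$ on all these sets at all grid times, with overwhelming probability.

On $\Omega_0$ the total collision rate is at most $CN$. With overwhelming probability, no grid interval then contains more than $N^{1/2}$ collisions, and each collision changes $\mu_t(E)$ by at most $2/N$. Finally, $\sup_vf_t$ and $\|\partial_tf_t\|_0$ are bounded uniformly in $t$. These facts give~\eqref{eq:good} for all admissible sets and times when $N$ is large, which proves (ii). \qed

\end{document}
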